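# Minimax rates for regularized matrix normal clustering without separation

Claude

*Autonomous unpublished manuscript*

**Summary.** Gao, Shen and Ombao (2018) studied mixtures of $k$ normal distributions on $r\times p$ matrices. They proved that the constrained likelihood estimator is consistent, and that under an information condition some local maximizer of the penalized likelihood is root-$n$ consistent. We show that every global maximizer, unpenalized or lightly penalized, converges at the rate $\{(r^2+p^2)\log n/n\}^{1/(4k-2)}$ uniformly over their unbounded parameter space. No separation is assumed, and the exponent of $n$ is minimax optimal. It is the exponent for *known* covariances, which cannot be attained with unknown unstructured covariances. The result holds for $k\le\min(r,p)$, with strict inequality when $r=p$. It rests on a dimension-free inequality comparing one matrix with repeated measurements from the same cluster, and this range of $k$ is exact for that inequality. For distinct components we obtain the optimal rate $\{(r^2+p^2)/n\}^{1/2}$ for every $k$.

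**Key words:** Clustering; Kronecker covariance; minimax rate; mixture model; regularization.

## 1. Introduction

Multichannel brain recordings and images arrive as matrices, with dependence along both rows and columns. Gao, Shen and Ombao (2018) cluster such data by a mixture of matrix normal distributions, under the constraints of Hathaway (1985) and with a penalty on the means. Their Theorem 1 gives strong consistency without a penalty. Their Theorem 2 gives a root-$n$ consistent local maximizer for the $\ell_1$ and $\ell_2$ penalties, under a condition (A) that serves to make the Fisher information nonsingular.

Three questions remain: (i) how fast the estimator converges when clusters are close or $k$ is too large; (ii) how the error depends on $r$ and $p$; and (iii) whether the rates hold for the global maximizer and for the nuclear norm.

Earlier work suggests a discouraging answer to (i). With known variance, the minimax rate for a $k$-point mixing distribution is $n^{-1/(4k-2)}$ (Heinrich and Kahn, 2018; Wu and Yang, 2020; see Doss et al., 2023, for high dimensions). An unknown common variance slows this to $n^{-1/(4k)}$ (Wu and Yang, 2020; see Bui, 2026, for high dimensions). Unequal variances give $n^{-1/12}$ already for $k=2$ (Hardt and Price, 2015). Even at a fixed truth, the bounds of Ho and Nguyen (2016) are $n^{-1/8}$ with one surplus component and $n^{-1/12}$ with two, up to logarithms. The cause is the heat equation, by which a spread of means imitates a change of covariance.

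For unstructured covariances, Liu and Moitra (2021) and Bakshi et al. (2022) give dimension-free identifiability with non-sharp exponents, and arXiv:2612.46005 studies the dependence on separation. For matrix and tensor mixtures, Mai et al. (2022) and Cai, Zhang and Sun (2021) analyze well-initialized EM algorithms under separation, while Lyu and Xia (2023) take the covariance as known.

We show that separability removes the loss caused by unknown covariances. Put

$$
\kappa=\kappa(r,p)=\begin{cases}r-1,& r=p\ge2,\\ \min(r,p),&\text{otherwise.}\end{cases}
$$

Any infinitesimal change of a Kronecker covariance has a constant sign on a subspace of dimension $\kappa$, and $k\le\kappa$ means cannot imitate it. Theorem 1 extends this observation to cancellations of every order, uniformly in the dimension. Theorem 2 deduces the uniform rate, and Theorem 3 gives the root-$n$ result. The simulations of Gao, Shen and Ombao have $\kappa\ge19$ and $k\le4$, well inside this range.

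Section 2 collects facts about the matrix normal family, and Section 3 defines the estimator and the loss. Section 4 proves the three theorems. Section 5 gives lower bounds, and Section 6 states what remains open.

## 2. Background on the Matrix Normal Family

Write $D=rp$ and $q=r^2+p^2$. A matrix $Y$ has law $MN_{r,p}(M,U,V)$ if $y=\operatorname{vec}Y$ is normal with mean $\mu=\operatorname{vec}M$ and covariance $\Sigma=V\otimes U$. Let $f_\theta$ be its density, where $\theta=(\mu,\Sigma)$, and put

$$
\varrho(\theta,\theta')=\|f_\theta-f_{\theta'}\|_1 .
$$

The map $Y\mapsto U_0^{-1/2}(Y-M_0)V_0^{-1/2}$ preserves the family and all $L^1$ distances. We call it *standardizing at* $\theta_0$. After standardizing, each $\theta$ has coordinates $(\mu,L)$, where $L=\log\Sigma$ belongs to the linear space

$$
\mathcal T=\{B\otimes I_r+I_p\otimes A:\ A,B\text{ symmetric}\}.
$$

We set $\Delta(\theta_0,\theta)=(\|\mu\|^2+\|L\|_F^2)^{1/2}$.

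**Lemma 1.** *If $L\in\mathcal T$, then $L$ or $-L$ has at least $\kappa$ eigenvalues of size $\|L\|_{op}/3$ or more, all nonnegative. Some nonzero $L\in\mathcal T$ has at most $\kappa$ positive and at most $\kappa$ negative eigenvalues.*

*Proof.* The eigenvalues have the form $e_{ij}=a_i+b_j$. After scaling and a change of sign, assume $e_{11}=1=\|L\|_{op}$. Let $x=\#\{i:e_{i1}\ge1/3\}$ and $x'=\#\{j:e_{1j}\ge1/3\}$. At least $x+x'-1$ eigenvalues are $\ge1/3$, which suffices if $x=r$ or $x'=p$.

Otherwise, since $e_{ij}=e_{i1}+e_{1j}-1$, at least $(r-x)(p-x')\ge r+p-x-x'-1$ eigenvalues are below $-1/3$. The two counts add up to at least $r+p-2$, so one of them is at least $\kappa$.

For the second claim, take the one of smaller rank among $I_p\otimes e_1e_1^T$ and $e_1e_1^T\otimes I_r$. When $r=p\ge2$, take their difference instead. ∎

The next facts are standard; for the last one compare Devroye, Mehrabian and Reddad (2018).

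**Lemma 2.** *Let $z\mapsto(\mu(z),L(z))$ be a linear isometry from $\mathbb R^N$ into $\mathbb R^D\times\mathcal T$, with corresponding laws $P_z$ and densities $f_z$. For $\|z\|\le R$ the following hold, with constants depending only on $N$, $R$ and the multi-index $\alpha$.*

*(a) $\int_E|\partial_z^\alpha f_z|\le CP_z(E)^{1/2}$ for every event $E$.*

*(b) Both Kullback–Leibler divergences between $P_z$ and $P_0$ are at most $C\|z\|^2$.*

*Moreover, uniformly in $r,p$, the affinity $\int\sqrt{f_\theta f_{\theta'}}$ tends to zero as $\Delta(\theta,\theta')\to\infty$, and $\varrho\asymp\min(1,\Delta)$.*

*Proof.* For $|\alpha|\ge1$, the function $\partial^\alpha\log f_z$ is a polynomial of degree at most two in $y-\mu$. Its variance under $P_z$ is bounded because $\|\partial^\alpha e^{-L}\|_F$ is bounded. Its mean is zero when $|\alpha|=1$. For $|\alpha|\ge2$ the mean is bounded, since $\partial^\alpha e^{-L}$ then has bounded trace norm. All moments of a Gaussian polynomial of fixed degree are equivalent. Hence $\partial^\alpha f_z/f_z$ is bounded in $L^2(P_z)$, which gives (a). Part (b) follows from the formula for Gaussian divergences.

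If $L$ has eigenvalues $l_i$, then

$$
-\log\int\sqrt{f_0f_z}=\tfrac12\sum_i\log\cosh(l_i/2)+\tfrac14\mu^T(I+e^L)^{-1}\mu .
$$

This tends to infinity with $\Delta$, and it stays away from zero when $\Delta$ does. For small $\Delta$, (a) gives

$$
f_z-f_0=f_0\{\mu^Ty+(y^TLy-\operatorname{tr}L)/2\}+O(\Delta^2)\quad\text{in }L^1 .
$$

By equivalence of moments, the leading term has norm of order $\Delta$. ∎

## 3. Penalized Matrix Normal Mixtures

### 3.1 The estimator

Fix $k$ and $d_1,d_2\in(0,1]$. Let $\Psi$ be the set of $\psi=(\pi_j,M_j,U_j,V_j)_{j\le k}$ for which $\pi$ is a probability vector, the $U_j,V_j$ are positive definite, and

$$
U_i\succeq d_1U_j,\qquad V_i\succeq d_2V_j\qquad(i,j\le k).
$$

This is the space $\Psi^{d_1,d_2}$ of Gao, Shen and Ombao, with zero weights allowed. Means and condition numbers are unrestricted. With $d=d_1d_2$, we have $\Sigma_i\succeq d\Sigma_j$.

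The mixing distribution of $\psi$ is $G=\sum_j\pi_j\delta_{\theta_j}$, and its density is $f_G=\int f_\theta\,dG$. The observations $y_1,\dots,y_n$ are independent with density $f_{G_0}$, where $G_0$ comes from some $\psi_0\in\Psi$. It may have fewer than $k$ atoms. The estimator $\hat\psi$, with mixing distribution $\hat G$, maximizes

$$
Q(\psi)=\sum_{i=1}^n\log f_G(y_i)-\lambda P(\psi),\qquad P(\psi)=\sum_{j=1}^k\operatorname{pen}(M_j),
$$

over $\Psi$. Here $\operatorname{pen}$ is any finite nonnegative convex function. The $\ell_1$ norm, the Frobenius norm, its square and the nuclear norm are all covered.

### 3.2 The loss

Let $W_\gamma$ be the Wasserstein distance of order $\gamma$ for the metric $\varrho$. This loss does not depend on labels or on the scale ambiguity in $V\otimes U$. For fixed $r,p$, the metric $\varrho$ is equivalent to Euclidean distance in $(\mu,\Sigma)$ on compact sets. We also write $h^2(G)=\int(\sqrt{f_G}-\sqrt{f_{G_0}})^2$, so that $\|f_G-f_{G_0}\|_1\le2h(G)$.

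Call $G_0$ *$(s,\delta)$-resolved* if $s$ of its atoms have weights at least $\delta$ and mutual $\varrho$-distances at least $\delta$. Nothing is required of its other atoms. **Every $G_0$ is $(1,1/k)$-resolved**, so the case $s=1$ imposes no assumption.

Unless stated otherwise, constants $c,C>0$ depend only on $k,d,\delta$. They never depend on $r,p,n$ or the particular truth.

## 4. Theory

### 4.1 One matrix versus repeated measurements

Let $f_G^{(m)}=\int f_\theta^{\otimes m}\,dG$ be the density of $m$ observations known to come from the same cluster. Such repeated measurements identify very general mixtures (Vandermeulen and Scott, 2019; Wei and Nguyen, 2022). We will show that one matrix does as well, up to a constant.

Define the *index* of a real linear functional $\Lambda$ on polynomials as the largest dimension of a subspace on which $\phi\mapsto\Lambda(\phi^2)$ is positive definite or negative definite. A signed measure with at most $\kappa$ atoms of each sign has index at most $\kappa$. An upper bound on the index is preserved under pointwise limits of functionals.

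**Lemma 3.** *Let $\mathcal H$ be a real vector space and $a:\mathcal H\to\mathbb R^{N_1}$ a linear surjection. Let $b=(b_1,\dots,b_{N_2})$ consist of quadratic forms on $\mathcal H$, every nontrivial linear combination of which is definite on some subspace of dimension $\kappa$. Let $\Lambda\ne0$ be a finite real combination of partial derivatives at the origin, in variables $(u,v)\in\mathbb R^{N_1}\times\mathbb R^{N_2}$. If*

$$
\Lambda\big(e^{a(\tau)\cdot u+b(\tau)\cdot v}\big)=0\qquad\text{for all }\tau\in\mathcal H,
$$

*then $\Lambda$ has index at least $\kappa+1$.*

*Proof.* The nonzero polynomial $F(X,Z)=\Lambda(e^{X\cdot u+Z\cdot v})$ vanishes at every $(a(\tau),b(\tau))$. Choose a multi-index $\beta$ of maximal length such that $F_1=\partial_Z^\beta F$ is nonzero and still vanishes at all these points. Since $a$ is onto, $F_1$ depends on $Z$. By maximality, there are $i$ and $\tau$ with $\partial_{Z_i}F_1(a(\tau),b(\tau))\ne0$.

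Put $\Phi_\tau=a(\tau)\cdot u+b(\tau)\cdot v$ and $\Lambda_1(\phi)=\Lambda(v^\beta e^{\Phi_\tau}\phi)$. Then $\Lambda_1(v_i)\ne0$. For $\xi\in\mathcal H$ write

$$
\Phi_{\tau+x\xi}=\Phi_\tau+x\phi_\xi+x^2\,b(\xi)\cdot v,
$$

where the polynomial $\phi_\xi$ depends linearly on $\xi$. Expanding $\Lambda(v^\beta e^{\Phi_{\tau+x\xi}})=0$ to second order in $x$ gives

$$
\Lambda_1(1)=0,\qquad\Lambda_1(\phi_\xi)=0,\qquad\Lambda_1(\phi_\xi^2)=-2\sum_j\Lambda_1(v_j)\,b_j(\xi).
$$

The last combination is nontrivial. Hence the form $(\phi,\phi')\mapsto\Lambda_1(\phi\phi')$ is definite on a $\kappa$-dimensional space $E$ of polynomials $\phi_\xi$. The constant $1$ is a null vector orthogonal to $E$, but it is not orthogonal to $v_i$. Together with the projection of $v_i$ onto $E^\perp$, it therefore spans a plane of signature $(1,1)$ orthogonal to $E$. So $\Lambda_1$ has index at least $\kappa+1$.

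Finally, for $\epsilon>0$ the function $(v^\beta+\epsilon)e^{\Phi_\tau}$ is positive at the origin. Up to the order of $\Lambda$, it agrees there with the square of a polynomial. Multiplying $\Lambda$ by this function thus cannot increase the index. Letting $\epsilon\downarrow0$ shows that the index of $\Lambda_1$ is at most that of $\Lambda$. ∎

**Theorem 1.** *Fix $k,m\ge1$ and $\delta>0$. Let $G,G'$ be mixing distributions of $r\times p$ matrix normal laws, each with at most $k$ atoms.*

*(a) Suppose every set of $\varrho$-diameter at most $\delta$ contains at most $\kappa$ atoms of $G$ and at most $\kappa$ atoms of $G'$. This is automatic if $k\le\kappa$. Then*

$$
\|f_G^{(m)}-f_{G'}^{(m)}\|_1\le C(k,m,\delta)\,\|f_G-f_{G'}\|_1 .\tag{1}
$$

*(b) Without this assumption, the left side of (1) still tends to zero with $\|f_G-f_{G'}\|_1$, uniformly in $r,p,G,G'$.*

*(c) For every $r,p$, when $k=\kappa+1$ and $m=2$, no constant makes (1) valid for all $G,G'$.*

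*Proof.* We pass to a normalized limit, as in Chen (1995) and Heinrich and Kahn (2018), but we allow the dimension to vary. If (a) fails, there is a sequence of signed measures $\nu=G-G'$ with

$$
\|f_\nu\|_1\big/\|f_\nu^{(m)}\|_1\to0 .
$$

We suppress the sequence index and take subsequences freely. Replacing $\kappa$ by $\min(\kappa,k)$, we may assume that it is constant.

*Step 1: reduction to a bounded group of atoms.* Assume that $\Delta$ is either bounded or divergent for each pair of atoms. By Lemma 2, the two laws are mutually contiguous in the first case and asymptotically singular in the second. The atoms therefore split into groups, and $\nu=\sum_g\nu_g$.

Standardize each group at one of its members. The span of its coordinates is isometric to some $\mathbb R^N$ with $N<2k$, and its atoms lie in a fixed cube there. Define

$$
|\nu_g|=\max\Big\{\Big|\int z^\alpha\,d\nu_g\Big|:\ 0\le\alpha_i\le2k-1\Big\}.
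$$

Interpolate a smooth $\phi$ by the tensor-product Newton formula on the grid formed by the coordinates of the atoms. Divided differences are bounded by derivatives, so

$$
\Big|\int\phi\,d\nu_g\Big|\le C\,|\nu_g|\,\|\phi\|_{C^K},\qquad K=4k^2,\tag{2}
$$

where the norm is taken on the cube. By duality, Lemma 2(a) and (2) give

$$
\|f^{(m)}_{\nu_g}\|_1\le C|\nu_g|,\qquad\int_E|f_{\nu_g}|\le C|\nu_g|\sup_zP_z(E)^{1/2}.\tag{3}
$$

Choose the group $g$ with the largest $|\nu_g|$, and rescale $\nu$ so that $|\nu_g|=1$. The first bound in (3) shows that $\|f_\nu\|_1\to0$.

There are events $E$ whose probability tends to one under the reference law of $g$, and to zero under the other reference laws. These limits are uniform over the respective cubes, by Lemma 2(b) and the inequality

$$
P_z(A)\log\{1/P_0(A)\}\le KL(P_z\|P_0)+\log2 .
$$

Apply the second bound in (3) to $E^c$ for the group $g$, and to $E$ for the others. It follows that $\|f_{\nu_g}\|_1\to0$.

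Along a subsequence, the atoms of $\nu_g$ converge, and by (2) $\nu_g$ converges to a distribution $\Lambda$ of finite support. It is nonzero because $|\nu_g|=1$. Write $\Lambda=\sum_j\Lambda_j$, where $\Lambda_j$ is a combination of derivatives at $z_j$ and the $z_j$ are distinct. The atoms tending to $z_j$ eventually have $\varrho$-diameter below $\delta$. Hence each $\Lambda_j$ has index at most $\kappa$.

*Step 2: limiting characteristic functions.* Take all further limits along a fixed nonprincipal ultrafilter. Let $\mathcal H$ be the vector space of sequences $\tau=(t,S)$ in which $t\in\mathbb R^D$ is bounded, $S$ is symmetric with bounded Frobenius norm, and $\lim\|S\|_{op}=0$.

Write $\Sigma=e^{L(z)}$, $\tilde S=\Sigma^{1/2}S\Sigma^{1/2}$ and $\tilde t=\Sigma^{1/2}(t+2S\mu)$. Gaussian integration gives

$$
E_z\,e^{i(t^Ty+y^TSy-\operatorname{tr}S)}
=\frac{\exp\{i(t^T\mu+\mu^TS\mu-\operatorname{tr}S)-\frac12\tilde t^T(I-2i\tilde S)^{-1}\tilde t\}}{\det(I-2i\tilde S)^{1/2}} .
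$$

Up to errors $O(\|S\|_{op})$, we have

$$
-\tfrac12\log\det(I-2i\tilde S)=i\operatorname{tr}\tilde S-\|\tilde S\|_F^2,\qquad
\operatorname{tr}\tilde S-\operatorname{tr}S=\operatorname{tr}(SL),\qquad
\|\tilde S\|_F^2=\|S\|_F^2 .
$$

The expectation therefore converges to $\exp\{ia_\tau(z)-b_\tau(z)-\lim\|S\|_F^2\}$, where

$$
a_\tau(z)=\lim\{t^T\mu(z)+\operatorname{tr}(SL(z))\},\qquad b_\tau(z)=\tfrac12\lim t^Te^{L(z)}t .
$$

Here $a_\tau(z)$ is bilinear, and $b_\tau(z)$ is quadratic in $\tau$ and entire in $z$. By Lemma 2(a), the expectations have bounded $z$-derivatives of every order, so the convergence holds in $C^K$.

Now (2) and $\|f_{\nu_g}\|_1\to0$ give $\Lambda(e^{ia_\tau-b_\tau})=0$. Replace $\tau$ by $x\tau$ and continue analytically to $x=-i$. We obtain

$$
\Lambda(e^{\Phi_\tau})=0\quad\text{for all }\tau\in\mathcal H,\qquad\Phi_\tau=a_\tau+b_\tau .\tag{4}
$$

*Step 3: reduction to one point.* Let $Z_0=\{z:\lim\|L(z)\|_{op}=0\}$, a linear subspace. For $z\in Z_0$, the sequence $\tau=(\mu(z),L(z))$ belongs to $\mathcal H$ and satisfies $a_\tau(z)=\|z\|^2$. Thus $\tau\mapsto a_\tau|_{Z_0}$ maps onto the dual of $Z_0$.

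On the spectral ranges involved, the matrix exponential and logarithm are Lipschitz in operator norm, uniformly in the dimension. Hence $b_\tau(z)=b_\tau(z')$ for all $\tau$ exactly when $z-z'\in Z_0$. In particular, the functions $\tau\mapsto\Phi_\tau(z_j)$ are distinct.

On any finite-dimensional subspace of $\mathcal H$, (4) reads $\sum_jF_j(\tau)e^{\Phi_\tau(z_j)}=0$ with polynomials $F_j$. Enlarge the subspace so that the exponents are distinct on it. They have no constant terms, so comparing growth along a generic line forces every $F_j$ to vanish. Therefore

$$
\Lambda_j(e^{\Phi_\tau})=0\qquad\text{for all }j\text{ and }\tau.\tag{5}
$$

*Step 4: the contradiction.* Fix $j$ with $\Lambda_j\ne0$, and write $z-z_j=(u,v)\in Z_0\times Z_0^\perp$. Let $b(\tau)$ be the gradient of $b_\tau$ in $v$ at $z_j$. Then $b(\tau)\cdot v=\frac12\lim t^T\dot\Sigma t$, where $\dot\Sigma$ is the derivative of $e^{L(z)}$ at $z_j$ in the direction $v$. Being tangent to the Kronecker family, it has the form

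$$
\dot\Sigma=\dot V\otimes U+V\otimes\dot U=\Sigma^{1/2}L'\Sigma^{1/2},\qquad L'\in\mathcal T.
$$

The Lipschitz bounds of Step 3 give $\|L'\|_{op}\asymp\|L(v)\|_{op}$, and this has a positive limit when $v\ne0$. By Lemma 1, there are $\kappa$ orthonormal vectors on whose span $\dot\Sigma$ is uniformly definite. As sequences, they span a $\kappa$-dimensional subspace of $\mathcal H$ on which $\tau\mapsto b(\tau)\cdot v$ is definite.

Give $\partial_u^\alpha\partial_v^\beta$ the weight $|\alpha|+2|\beta|$. Let $\Lambda^*$ be the part of $\Lambda_j$ of highest weight $J$. Then

$$
\Lambda^*(\phi)=\lim_{\epsilon\downarrow0}\epsilon^J\Lambda_j\{\phi(u/\epsilon,v/\epsilon^2)\},
$$

so $\Lambda^*$ is nonzero and has index at most $\kappa$. Since $b_\tau$ does not depend on $u$,

$$
\Phi_{\tau/\epsilon}\big(z_j+(\epsilon u,\epsilon^2v)\big)-\Phi_{\tau/\epsilon}(z_j)\longrightarrow a_\tau(u)+b(\tau)\cdot v
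$$

together with all derivatives. Applying (5) to $\tau/\epsilon$ thus yields $\Lambda^*(e^{a_\tau(u)+b(\tau)\cdot v})=0$ for all $\tau$. This contradicts Lemma 3 and proves (a).

*Part (b).* Suppose $\|f_\nu\|_1\to0$ while $\|f_\nu^{(m)}\|_1$ stays away from zero. By (3), the rescaling factor in Step 1 is then bounded, so $\Lambda$ is a nonzero measure. The derivation of (5) did not use the index bound. Since each $\Lambda_j$ is now a point mass, (5) gives $\Lambda=0$, a contradiction.

*Part (c).* Take $L$ from the second claim of Lemma 1, with positive and negative parts $L_\pm$. Let $\xi_\pm$ be centered random vectors with covariances $L_\pm$, each uniform on the vertices of a simplex with at most $\kappa+1$ vertices. Let $G$ be the law of $(\epsilon\xi_+,I)$ and $G'$ the law of $(\epsilon\xi_-,e^{\epsilon^2L})$.

With $\varphi$ the standard normal density, both mixtures equal

$$
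\varphi+\tfrac12\epsilon^2\sum_{i,j}(L_+)_{ij}\,\partial_i\partial_j\varphi+O(\epsilon^3)\quad\text{in }L^1 .
$$

In contrast, $f_G^{(2)}-f_{G'}^{(2)}=\epsilon^2\sum_{i,j}L_{ij}\,\partial_i\varphi\otimes\partial_j\varphi+O(\epsilon^3)$, and the leading term is nonzero. ∎

We convert (1) into parameter bounds by the moment comparison method of Wu and Yang (2020).

**Corollary 1.** *Let $G,G_0$ have at most $k$ atoms, and put $\epsilon=\|f_G-f_{G_0}\|_1$. Then $W_1(G,G_0)\to0$ as $\epsilon\to0$, uniformly in $r,p,G,G_0$. If $G_0$ is $(s,\delta)$-resolved and $k-s<\kappa$, then*

$$
W_\gamma(G,G_0)^\gamma\le C\epsilon,\qquad\gamma=2(k-s)+1.
$$

*If, in addition, $G_0$ has exactly $s$ atoms, then $W_2(G,G_0)^2\le C\epsilon$.*

*Proof.* Consider the $K_0\le2k^2$ pairs of distinct atoms in the two supports; if there are none, $G=G_0$. Put

$$
g=K_0^{-1}\sum w_{\theta\theta'}\operatorname{sign}(f_\theta-f_{\theta'}),\qquad x(\theta)=\int gf_\theta\in[-1,1],
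$$

with independent $w_{\theta\theta'}$ uniform on $[-1,1]$. A given pair violates

$$
\varrho(\theta,\theta')/(2K_0^2)\le|x(\theta)-x(\theta')|\le\varrho(\theta,\theta')
$$

with probability at most $1/(2K_0)$. Fix $g$ for which no pair does. It suffices to bound the distances between the images of $G$ and $G_0$ under $x$. Their moments up to order $2k$ differ by at most $\epsilon'=\|f_G^{(2k)}-f_{G_0}^{(2k)}\|_1$.

Suppose that every interval of length $c$ contains at most $\gamma+1$ of the image points. Consider a gap of length $\eta$ between consecutive points, and interpolate the indicator of the points to its left. A divided difference of positive order over consecutive points vanishes unless they straddle the gap. When they do, the denominator in the recursion is at least $\eta$, and for orders above $\gamma$ it is at least $c$. The interpolating polynomial thus has coefficients $O(\eta^{-\gamma})$.

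The two distribution functions therefore differ by at most $C\epsilon'\eta^{-\gamma}$ on the gap. Summing over the gaps in the monotone coupling gives

$$
W_\gamma^\gamma\le C\epsilon'.\tag{6}
$$

With $\gamma=2k-1$ the supposition always holds, so Theorem 1(b) proves the first claim.

For the other claims we may assume that $\epsilon$ is small, because $\varrho\le2$. By the first claim, $G$ then has an atom within $\delta/4$ of each of the $s$ resolved atoms. A set of diameter $\delta/4$ thus contains at most $k-s+1\le\kappa$ atoms of either measure. Theorem 1(a) gives $\epsilon'\le C\epsilon$, and (6) applies with $\gamma=2(k-s)+1$.

Finally, suppose the image of $G_0$ is supported on $X=\{x_1,\dots,x_s\}$. Integrating $\prod_i(x-x_i)^2$ gives $\int\operatorname{dist}(x,X)^2\,dG\le C\epsilon$. Let $H_i$ be the Hermite interpolant with $H_i(x_j)=\mathbf 1\{i=j\}$ and $H_i'(x_j)=0$. It differs from the indicator of the Voronoi cell of $x_i$ by at most $C\operatorname{dist}(x,X)^2$. The cell masses of the two measures hence differ by $O(\epsilon)$, and $W_2^2\le C\epsilon$ follows. ∎

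### 4.2 Uniform rates for the global maximizer

Put

$$
\varepsilon_n^2=\frac{(r^2+p^2)\log n+\lambda P(\psi_0)}{n}.
$$

**Theorem 2.** *Let $\psi_0\in\Psi$ be arbitrary and $n\ge Cq$. With probability at least $1-Cn^{-2}$, the following hold simultaneously for all $\lambda\ge0$.*

*(a) A global maximizer of $Q$ over $\Psi$ exists, and every global maximizer satisfies $h(\hat G)\le C\varepsilon_n$.*

*(b) If $k\le\kappa$, then*

$$
W_1(\hat G,G_0)\le C\left\{\frac{(r^2+p^2)\log n+\lambda P(\psi_0)}{n}\right\}^{1/(4k-2)}.
$$

*(c) If $G_0$ is $(s,\delta)$-resolved and $k-s<\kappa$, then $W_\gamma(\hat G,G_0)\le C\varepsilon_n^{1/\gamma}$ with $\gamma=2(k-s)+1$. If, in addition, $G_0$ has exactly $s$ atoms, then $W_2(\hat G,G_0)\le C\varepsilon_n^{1/2}$.*

*Proof.* Parts (b) and (c) follow from (a) and Corollary 1. For (a) we adapt the bracketing argument of Wong and Shen (1995) and Ghosal and van der Vaart (2001) to the unbounded space $\Psi$.

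Standardize at the first true component. This preserves $\Psi$ and the log-likelihood ratio

$$
R_n(G)=\sum_i\log(f_G/f_{G_0})(y_i),
$$

and it makes $dI\preceq\Sigma_j^0\preceq d^{-1}I$. The penalty is still evaluated in the original coordinates. Let $B_l$ be the ball of radius $n$ about $\mu_l^0$, and put $B=\bigcup_lB_l$.

With probability at least $1-Ce^{-cn}$, two events occur.

First, all observations lie in $B$ and satisfy $f_{G_0}(y_i)\ge e^{-n^2}$. This follows from Gaussian tails and $\operatorname{vol}B\le k(2n)^D$.

Second, for every unit vector $e$ and every $k$ real numbers, at least half of the $e^Ty_i$ are at distance $c$ or more from all these numbers. Indeed, for small $c$ the $k$ excluded slabs have total probability at most $1/4$. For $n\ge CD$, the Vapnik–Chervonenkis inequality bounds the empirical error of every half-space by $1/(8k)$.

Let $\sigma_1^2,\dots,\sigma_D^2$ be the eigenvalues of a candidate $\Sigma_1$. The constraints give

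$$
f_G(y)\le(2\pi d)^{-D/2}|\Sigma_1|^{-1/2}\exp\Big\{-\frac d2\min_j(y-\mu_j)^T\Sigma_1^{-1}(y-\mu_j)\Big\}.
$$

Applying the second event along each eigenvector, we get

$$
\sum_i\log f_G(y_i)\le CnD-n\sum_{a=1}^D(\log\sigma_a+c\sigma_a^{-2}).\tag{7}
$$

Each summand on the right is bounded below and diverges as $\sigma_a\to0$ or $\infty$.

Along a maximizing sequence, normalized by $|U_1|=1$, all $U_j,V_j$ therefore stay in compact sets. A mean that escapes to infinity contributes nothing to the limiting likelihood. Replace such means by one that stays bounded, keeping their weights and covariances, or by points of nearly minimal penalty if these are preferable. To ensure attainment we require, as holds for all the penalties listed in Section 3.1, that $\operatorname{pen}$ attain its minimum, and we place these means at a minimizer. This lowers neither the limiting likelihood nor the limiting value of $Q$, so a maximizer exists. This requirement is part of our standing assumption on $\operatorname{pen}$.

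We may assume $\lambda P(\psi_0)\le n$, since $h^2\le2$. Then $R_n(\hat G)\ge-n$. By (7) and the first event, every fitted precision matrix $\Omega_j=\Sigma_j^{-1}$ has operator norm at most $Cn^2$. We now bracket the class of mixtures satisfying this bound.

On $B_l$ write

$$
\log\{\pi_jf_{\theta_j}(y)\}=c_{jl}+w_{jl}^T(y-\mu_l^0)-\tfrac12(y-\mu_l^0)^T\Omega_j(y-\mu_l^0).
$$

Call $(j,l)$ negligible if $\pi_jf_{\theta_j}\le e^{-n^2}$ throughout $B_l$. Otherwise some $y\in B_l$ has $\|\Omega_j^{1/2}(y-\mu_j)\|^2\le Cn^2$, and it follows that $|c_{jl}|+\|w_{jl}\|\le n^C$. The two Kronecker factors of $\Omega_j$ can be scaled to have norms at most $Cn$.

Record the negligible pairs. Round the remaining $c_{jl},w_{jl}$ and the entries of the factors to a grid of mesh $n^{-C'}$. This divides the class into at most $\exp(Cq\log n)$ cells. For large $C'$, any two densities $f,f'$ in one cell satisfy $f\le e^{1/n}f'+ke^{-n^2}$ on $B$.

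Choose a density $f'$ in each cell and put $\bar f=(e^{1/n}f'+ke^{-n^2})\mathbf 1_B$. Every $f_G$ in the cell satisfies $f_G\le\bar f$ on $B$, and

$$
\int\sqrt{\bar ff_{G_0}}\le1-h^2(G)/2+C/n .
$$

Apply Markov's inequality to $\prod_i(\bar f/f_{G_0})^{1/2}(y_i)$ and take a union bound over the cells. Outside a further event of probability $n^{-2}$,

$$
R_n(G)\le Cq\log n-nh^2(G)
$$

throughout the class. Combining this with $R_n(\hat G)\ge-\lambda P(\psi_0)$ proves (a). ∎

**Remark 1.** For every fixed $k$, including $k>\kappa$, part (a), Corollary 1 and the Borel–Cantelli lemma give $W_1(\hat G,G_0)\to0$ almost surely whenever $\varepsilon_n\to0$. This extends Theorem 1 of Gao, Shen and Ombao to penalized estimators, growing dimensions and truths that vary with $n$.

**Remark 2.** Take fixed $r,p$, bounded $\lambda$ and $k\le\kappa$. Up to logarithms, the uniform rate for two clusters is $n^{-1/6}$, against $n^{-1/12}$ for unstructured covariances. At a fixed overfitted truth the rate is $n^{-1/4}$, against the bounds $n^{-1/8},n^{-1/12},\dots$ of Ho and Nguyen (2016).

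### 4.3 Root-$n$ consistency

Let $Z_j$ be a subgradient of $\operatorname{pen}$ at $M_j^0$, and put

$$
\omega=\max_j\|(U_j^0)^{1/2}Z_j(V_j^0)^{1/2}\|_F .
$$

Write $\sigma^2=\max_j\|\Sigma_j^0\|_{op}$. One can take $\omega\le\sigma\sqrt{s_0}$ for the $\ell_1$ norm if each mean has at most $s_0$ nonzero entries. The same bound holds for the nuclear norm if each mean has rank at most $s_0$.

**Theorem 3.** *Let $k,r,p$ be arbitrary, let $G_0$ be $(k,\delta)$-resolved, and let $1\le x\le n$. With probability at least $1-Cn^{-2}-Ce^{-x}$, for all $\lambda\ge0$ with $\varepsilon_n\le c$, every global maximizer satisfies, after relabeling,*

$$
\sum_{j=1}^k\big\{|\hat\pi_j-\pi_j^0|+\Delta(\theta_j^0,\hat\theta_j)\big\}\le C\left(\sqrt{\frac{r^2+p^2+x}{n}}+\frac{\lambda\omega}{n}\right).
$$

*Proof.* Let $\zeta$ collect $\pi-\pi^0$ and the coordinates $(\mu_j,L_j)$ obtained by standardizing at each $\theta_j^0$. It ranges over a Euclidean space of dimension at most $Cq$. Write $f_\zeta$ for the corresponding mixture density.

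Corollary 1 with $s=k$ and Theorem 2 give $W_1(\hat G,G_0)\le Ch(\hat G)\le C\varepsilon_n$. For small $c$, the fitted and true atoms are therefore matched one to one, and $W_1$ controls both the differences of weights and the distances between matched atoms. By Lemma 2,

$$
\|\hat\zeta\|\le Ch(\hat G)\le c_0,\tag{8}
$$

where $c_0$ can be made as small as we wish.

For $\|\zeta\|\le c_0$, a unit directional derivative of $\log f_\zeta$ is the conditional expectation of the complete-data score. Within each cluster, that score is a Gaussian polynomial of degree two with bounded second moment. By Jensen's inequality, the derivative has bounded sub-exponential norm under $f_\zeta$.

Convexity and Gaussian integration give

$$
\int\frac{f_{G_0}^2}{f_\zeta}\le\sum_j\frac{(\pi_j^0)^2}{\pi_j}\int\frac{f_{\theta_j^0}^2}{f_{\theta_j}}\le Ce^{C\|\zeta\|^2}.
$$

By Cauchy–Schwarz, the sub-exponential bound also holds under $f_{G_0}$. Hence $\log f_\zeta-\log f_{\zeta'}$ has sub-exponential norm at most $C\|\zeta-\zeta'\|$ under the truth.

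Bernstein's inequality and chaining over Euclidean nets now show, for $t\le c_0$ and $u\ge1$, that with probability at least $1-Ce^{-u}$,

$$
\sup_{\|\zeta\|\le t}|R_n(\zeta)-ER_n(\zeta)|\le Ct\{\sqrt{n(q+u)}+q+u\}.
$$

Put $t_0=\{(q+x)/n\}^{1/2}$. Apply this bound with $t=\min(2^jt_0,c_0)$ and $u=x+j$, until $t$ reaches $c_0$. With probability at least $1-Ce^{-x}$, the deviation is at most $Cn\,t_0^{1/2}\|\zeta\|^{3/2}$ whenever $t_0\le\|\zeta\|\le c_0$.

We also have $ER_n\le-nh^2$, and convexity of the penalty gives $P(\psi_0)-P(\hat\psi)\le C\omega\|\hat\zeta\|$. If $\|\hat\zeta\|\ge t_0$, then $Q(\hat\psi)\ge Q(\psi_0)$ and (8) yield

$$
cn\|\hat\zeta\|^2\le Cn\,t_0^{1/2}\|\hat\zeta\|^{3/2}+C\lambda\omega\|\hat\zeta\| .
$$

Thus $\|\hat\zeta\|\le C(t_0+\lambda\omega/n)$. ∎

**Remark 3.** Any fixed truth with $k$ distinct components and positive weights is $(k,\delta)$-resolved for some $\delta$. For $\lambda=O_p(\sqrt n)$, Theorem 3 therefore gives root-$n$ consistency of the weights, means and Kronecker covariances. This strengthens Theorem 2 of Gao, Shen and Ombao: it applies to every global maximizer, includes the nuclear norm, and needs no condition (A).

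## 5. Optimality of the Rates

The following bounds use standard constructions; the first is that of Heinrich and Kahn (2018) and Wu and Yang (2020).

**Proposition 1.** *Let $1\le s\le k$, $\delta\le1/k$ and $\gamma=2(k-s)+1$. For every $r,p$ and every estimator $\tilde G$,*

$$
\sup E\,W_1(\tilde G,G_0)\ge c\max\Big\{n^{-1/(2\gamma)},\ \min\big(1,\sqrt{q/n}\big)\Big\},
$$

*where the supremum is over $\psi_0\in\Psi$ with $G_0$ $(s,\delta)$-resolved.*

*Proof.* For the first bound, let all covariances be the identity. Place weights $2^{1-\gamma}\binom\gamma j$ on the means $j\epsilon\,e_1e_1^T$, using the even $j\in\{0,\dots,\gamma\}$ for one distribution and the odd $j$ for another. Multiply both distributions by $(k-s+1)/k$, and add $s-1$ common, widely spaced atoms of weight $1/k$.

The resulting measures have $k$ atoms, are $(s,1/k)$-resolved, and are at $W_1$-distance at least $c\epsilon$. Their densities differ by a multiple of a $\gamma$th finite difference of the normal density, so their $\chi^2$-divergence is $O(\epsilon^{2\gamma})$. Le Cam's two-point bound with $\epsilon=cn^{-1/(2\gamma)}$ applies.

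For the second bound, take equal weights, widely spaced means and a common covariance $e^L$, where $L\in\mathcal T$ and $\|L\|_F\le t$ for a small $t$. By Lemma 2, divergences between these mixtures are $O(t^2)$, while $W_1$-distances are at least $c\|L-L'\|_F$. Since $\dim\mathcal T\ge q/2$, Fano's inequality applies with $t=c\min(1,\sqrt{q/n})$. For bounded $q$, the two-point bound suffices. ∎

Thus, when $\lambda P(\psi_0)=O(q\log n)$, the exponents $1/(4k-2)$ and $1/(2\gamma)$ in Theorem 2 cannot be improved. When $\lambda\omega=O(\sqrt{nq})$, Theorem 3 is optimal jointly in $n$, $r$ and $p$.

**Remark 4.** For fixed $r,p$ and $k\le\kappa$, the minimax rate over $\Psi$ is exactly $n^{-1/(4k-2)}$, with no logarithm. The sets $\{f_G>f_{G'}\}$ have finite Vapnik–Chervonenkis dimension (Karpinski and Macintyre, 1997). The minimum distance estimator based on these sets therefore has expected $L^1$ error $O(n^{-1/2})$ uniformly (Devroye and Lugosi, 2001), and Corollary 1 applies.

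## 6. Concluding remarks

For $k\le\kappa(r,p)$, unknown cluster-specific row and column covariances do not worsen the minimax exponent of a normal mixture. The estimator of Gao, Shen and Ombao attains this exponent without separation or compactness assumptions, and it adapts to the number of resolved clusters.

Some questions remain open. The threshold $\kappa$ is exact for inequality (1). It is also necessary for the rate when $\min(r,p)=1$, by the lower bound of Wu and Yang (2020). We do not know whether the exponent $1/(4k-2)$ persists for $k>\kappa$ when $r,p\ge2$. We have also not shown that the dependence on $r^2+p^2$ is optimal when $s<k$. Finally, our loss includes the covariances, so it does not reflect the faster rates that sparsity or low rank may allow for the means alone.
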